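# Distributed Zeroth-order Powerball Optimization Converges with Two Agents and Can Follow Any Flow with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which motions the zeroth-order (ZO) primal–dual powerball algorithm of Zhang and Bailey can perform when the global cost is fixed and only its division among the agents varies. With two agents and exact function values, we prove the rate $\mathcal O(1/\sqrt T)$. With three agents, the algorithm can approximate any prescribed flow, in the same dimension and whatever the global cost. Approximating every vector field uniformly is harder: the least number of agents that suffices is three in dimensions one and two, four in dimension three, and five in all higher dimensions. Finally, three strongly convex costs with condition number below seven can embed any flow exactly in a globally attracting set. In particular, the convergence theorem stated for the algorithm fails for every powerball exponent below one.

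## I. Introduction

We study $n$ agents that use function values to solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)].\tag{1}$$
In the algorithm ZODIAC-PB [1], each agent passes its own coordinate gradient estimate through the powerball map $\sigma(t)=\operatorname{sgn}(t)|t|^\gamma$ of [2]. The primal–dual terms keep the agents together. With exact function values, their average then follows
$$\dot x=-V(x),\qquad V=\frac1n\sum_{i=1}^n\sigma(\nabla f_i).\tag{2}$$
If $\gamma=1$, then $V=\nabla f$. If $\gamma<1$, the field depends on how $f$ is divided. How many agents does it take before $f$ places no restriction on the motion?

It is known that transforming gradients before averaging creates bias. Counterexamples for sign methods are given in [3], and the effect of heterogeneous agents is studied in [4], [5]. The closest work is [6], which notes that averaged powerball terms can reverse the direction of descent, and therefore gives them a vanishing weight. Non-conservative fields in federated averaging are studied in [7]. These works exhibit failures, but do not determine which dynamics are possible.

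Universality theorems are known for aggregate excess demand [8], competing species [9], and learning in matrix games [10]. They use a number of agents, or a state space, that grows with the target. Our proofs borrow tools from the h-principle [11], [12]. One construction uses Smale's idea of an attracting invariant set carrying arbitrary dynamics [9], and the idea of one player copying another [13].

This paper makes three contributions.

*1)* We show that two agents always converge (Theorem 1), whereas three can follow any flow for any global cost (Theorem 2).

*2)* We determine all pairs $(n,p)$ for which the fields $V$ are uniformly dense (Theorem 3).

*3)* We show that arbitrary dynamics occur for well-conditioned, strongly convex local costs, and last for the whole run (Theorem 4).

Section II collects definitions and tools. Section III recalls the algorithm and proves the results. Section IV gives examples, and Section V concludes.

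**Notations:** $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th coordinate vector, and $\mathbf 1$ is the all-ones vector. Cubes are closed and axis-parallel. The flow of a vector field $X$ is $\varphi_t$. The positive constants $c,C$ may depend on the problem and the fixed parameters, but not on the iteration $k$ or the horizon $T$.

## II. Preliminaries

### A. Graph Theory

The agents communicate over an undirected weighted graph with Laplacian $L$, whose largest eigenvalue is $\rho(L)$.

### B. Smooth Functions

As in [1], *smooth* means having a Lipschitz gradient. We write $C^\infty$ for infinite differentiability. We use the following special cases of three classical theorems.

**Holonomic approximation** [12, Theorem 3.1.1]. Let $\Sigma\subset\mathbb R^p$ be a compact $C^\infty$ hypersurface, let $g:\mathbb R^p\to\mathbb R^p$ be continuous, and let $\nu>0$. There are a diffeomorphism $h$ of $\mathbb R^p$ with $\sup_x\|h(x)-x\|<\nu$ and a function $A\in C^\infty(\mathbb R^p)$ such that $\|\nabla A-g\|<\nu$ near $h(\Sigma)$.

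**Convex integration** [11], [12, §18.2]. Let $\Omega$ be a cube and let $\mathcal R_1,\dots,\mathcal R_p\subset\Omega\times\mathbb R^q$ be relatively open. Suppose that each $\mathcal R_j$ has a continuous section, and that each fiber $\mathcal R_j(x)$ is path-connected with convex hull $\mathbb R^q$. Then some $C^\infty$ map $A:\mathbb R^p\to\mathbb R^q$ satisfies $\partial_jA(x)\in\mathcal R_j(x)$ for all $j$ and all $x\in\Omega$.

**Whitney extension** [14, Ch. VI, Theorem 4]. Let $D\subset\mathbb R^p$ be a subspace and let $g:D\to D^\perp$ be bounded and Lipschitz. There is a smooth $P$ with $P=0$ and $\nabla P=g$ on $D$, and
$$\sup\|\nabla P\|+\operatorname{Lip}(\nabla P)\le C_p\big(\sup\|g\|+\operatorname{Lip}(g)\big).$$

### C. Gradient Approximation

At iteration $k$, agent $i$ draws a fresh uniform set $\mathcal S$ of $n_c$ coordinates and forms
$$g^e_{i,k}=\frac p{n_c}\sum_{j\in\mathcal S}(q_{i,k})_j\,e_j.$$
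Here $(q_{i,k})_j$ is the forward or central difference quotient of $F_i(\cdot,\xi_{i,k})$ at $x_{i,k}$ along $e_j$, with radius $\delta_{i,k}$. All results hold for both options.

### D. Powerball Term

Fix $\gamma\in(0,1)$, which includes the nonlinear range $[\frac12,1)$ of [1]. The map $\sigma$ acts coordinatewise. On $\mathbb R$ it is an odd increasing homeomorphism with $|\sigma(s)-\sigma(t)|\le2|s-t|^\gamma$. Uniformly for bounded $s,t$,
$$\sigma(K+s)+\sigma(-K+t)=\mathcal O(K^{\gamma-1})\qquad(K\to\infty).\tag{3}$$
Thus two agents that disagree strongly about a coordinate cancel each other in it.

### E. Assumptions

**Assumption 1.** The graph is connected.

**Assumption 2.** The function $f$ attains its minimum $f^*$.

**Assumption 3.** Each $f_i$ is smooth with constant $L_f$.

**Assumption 4.** Evaluations are exact: $F_i(\cdot,\xi_i)=f_i$.

**Assumption 5.** For some $\sigma_2<\infty$, $\|\nabla f_i-\nabla f\|\le\sigma_2$ everywhere for all $i$.

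These are the assumptions of [1] with zero sampling variance. Remark 2 treats sampling noise. A *splitting* of $f$ is a tuple $(f_1,\dots,f_n)$ with average $f$ that satisfies Assumptions 3 and 5 for some constants.

## III. Algorithm

### A. Algorithm Description

We start all agents at a common point $x_0$, with $v_{i,0}=0$. ZODIAC-PB iterates
$$\begin{aligned}x_{i,k+1}&=x_{i,k}-\eta\Big(\alpha\sum_jL_{ij}x_{j,k}+\beta v_{i,k}+\sigma(g^e_{i,k})\Big),\\ v_{i,k+1}&=v_{i,k}+\eta\beta\sum_jL_{ij}x_{j,k}.\end{aligned}$$
For a run of length $T$, the parameters are
$$\eta=\sqrt{\frac n{pT}},\qquad\beta=\frac{\kappa_2}\eta,\qquad\alpha=\kappa_1\beta,\qquad\delta_k:=\max_i\delta_{i,k}\le\frac{\kappa_\delta}{(k+1)^{1/4}}.$$
We require $0<\kappa_2<\kappa_1$ and $\kappa_1\kappa_2\rho(L)<1$. Every choice allowed in [1, Theorem 1] meets these conditions.

Let $\bar x_k$ be the average iterate, $\mathbb E_k$ the expectation given the past, and $\omega=(p/n_c)^{\gamma-1}$. Since $\sum_iv_{i,k}=0$,
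$$\bar x_{k+1}-\bar x_k=-\frac\eta n\sum_i\sigma(g^e_{i,k}),\qquad \mathbb E_k[\bar x_{k+1}-\bar x_k]=-\frac{\eta\omega}n\sum_i\sigma(q_{i,k}).\tag{4}$$
Put $t_k=k\eta\omega$, so that $t_T\to\infty$ with $T$. Let $\bar x^T(\cdot)$ be the piecewise linear path with $\bar x^T(t_k)=\bar x_k$.

### B. Convergence Analysis

**Theorem 1.** *Suppose that Assumptions 1–5 hold, $n=2$, and $\delta_k\le\kappa_\delta(k+1)^{-1/2}$. Then*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|_{1+\gamma}^2\le\frac C{\sqrt T}.$$

In the next two theorems, $f$ is any smooth function that attains its minimum, and $\Omega\subset\mathbb R^p$ is any cube. The field $V$ need not be Lipschitz, so our statements cover every solution of (2).

**Theorem 2.** *Let $n\ge3$, let $X$ be a compactly supported $C^\infty$ vector field on $\mathbb R^p$, and let $\tau,\varepsilon>0$. There is a splitting of $f$ for which every solution of (2) with $x(0)\in\Omega$ satisfies*
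$$\sup_{0\le t\le\tau}\|x(t)-\varphi_t(x(0))\|\le\varepsilon.$$
*For this splitting, any connected graph, and any $x_0$ in the interior of $\Omega$,*
$$\Pr\Big(\sup_{0\le t\le\tau}\|\bar x^T(t)-\varphi_t(x_0)\|\le2\varepsilon\Big)\to1\qquad(T\to\infty).$$

**Theorem 3.** *The fields $V$ given by splittings of $f$ among $n$ agents are uniformly dense in $C(\Omega,\mathbb R^p)$ if and only if*
$$n\ge\begin{cases}3,&p\le2,\\4,&p=3,\\5,&p\ge4.\end{cases}$$

So for $n=3$ and $p\ge3$, Theorem 2 holds even though the field $X$ itself may be impossible to approximate.

**Theorem 4.** *Let $X$ be a Lipschitz vector field on $Q=[-1,1]^d$ with $u_jX_j(u)<0$ whenever $|u_j|=1$. Write $x=(y,z)\in\mathbb R^d\times\mathbb R^d$. There are $\theta>0$ and three costs satisfying Assumptions 2–5, each $0.9$-strongly convex and $6.1$-smooth, with the following properties.*

*(i) Their average $f$ does not depend on $X$, is $1$-strongly convex, and is minimized at $0$.*

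*(ii) For $u\in Q$, the only solution of (2) from $(u,u)$ is the diagonal orbit $t\mapsto(\varphi_{\theta t}(u),\varphi_{\theta t}(u))$. Every solution eventually stays in $Q\times Q$, and $y-z\to0$ exponentially.*

*(iii) Fix a connected graph, any $x_0$, and $\tau,\varepsilon>0$. There is $\tau_0$ such that, with probability tending to one as $T\to\infty$, the restriction of $\bar x^T$ to every interval of length $\tau$ in $[\tau_0,t_T]$ is uniformly within $\varepsilon$ of a diagonal orbit.*

The proofs rest on five lemmas. The first two connect the algorithm with (2), and are proved in the appendix. Put $G_k=1+\|\nabla f(\bar x_k)\|$.

**Lemma 1.** *Under Assumptions 1–5, for all large $T$ and every realization,*
$$\|\bar x_{k+1}-\bar x_k\|\le C\eta G_k,\qquad\|q_{i,k}-\nabla f_i(\bar x_k)\|\le C(\eta+\delta_k)G_k.$$

**Lemma 2.** *Under Assumptions 1–5, fix $R,\tau,\varepsilon>0$. With probability tending to one, the following holds for every $s\in[0,t_T-\tau]$ with $\|\bar x^T(s)\|_\infty\le R$: the path $\bar x^T(s+\cdot)$ is within $\varepsilon$ of some solution of (2) on $[0,\tau]$.*

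**Lemma 3.** *Let $a_0+b_0=2m$ and $|a_0|,|b_0|\le H$, where $H>0$. If $|a-a_0|,|b-b_0|\le\nu$, then*
$$m(\sigma(a)+\sigma(b))\ge\gamma(2H)^{\gamma-1}m^2-28\nu^{1+\gamma}.$$

*Proof.* If $|m|\ge2\nu$, then $m(a+b)\ge m^2$ and $|a|,|b|\le2H$. Write $\sigma(a)+\sigma(b)=\int_{-b}^a\sigma'$ and use $\sigma'\ge\gamma(2H)^{\gamma-1}$ on $[-2H,2H]$.

If $|m|<2\nu$, then $|a+b|\le6\nu$, so the left side is at least $-24\nu^{1+\gamma}$. Moreover, $\gamma(2H)^{\gamma-1}m^2\le|m|^{1+\gamma}\le4\nu^{1+\gamma}$. ∎

**Lemma 4.** *On any cube, the fields $-V$ of splittings of $f$ approximate uniformly:*

*(i) for $n\ge3$, every field $(\sigma(\nabla_yA),b)$, where $x=(y,z)\in\mathbb R^{p-1}\times\mathbb R$, $A\in C^\infty$, and $b$ is continuous;*

*(ii) for $n\ge5$, every field $\sum_{i=1}^3\sigma(\nabla A_i)$ with $A_i\in C^\infty$.*

*Proof.* It suffices to give functions $\tilde f_i$ with locally Lipschitz gradients and sum $nf$. Indeed, if $\chi\in C^\infty$ has compact support and equals one near the cube, then
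$$f_i=f+\chi(\tilde f_i-f)\tag{5}$$
is a splitting. Below, agents not mentioned receive $\tilde f_i=0$.

(i) Approximate $\sigma^{-1}(b)$ by a polynomial and integrate in $z$. This gives $B\in C^\infty$ with $\sigma(\partial_zB)$ as close to $b$ as desired. Take
$$\tilde f_1=-n^{1/\gamma}A+Kz,\qquad\tilde f_2=-n^{1/\gamma}B+K\langle\mathbf 1,y\rangle,\qquad\tilde f_3=nf-\tilde f_1-\tilde f_2.$$
By (3), as $K\to\infty$, agents 2 and 3 cancel in every $y$-coordinate, and agents 1 and 3 cancel in the $z$-coordinate. Hence $-V\to(\sigma(\nabla_yA),\sigma(\partial_zB))$ uniformly.

(ii) Take $\tilde f_i=-n^{1/\gamma}A_i$ for $i\le3$, $\tilde f_4=K\langle\mathbf 1,x\rangle$, and $\tilde f_5=nf-\sum_{i\le4}\tilde f_i$. Agents 4 and 5 cancel in every coordinate. ∎

**Lemma 5.** *For $a\in\mathbb R^4$, put $s=\sum_ia_i$, $h=\sum_i\sigma(a_i)$, and $\ell_r=s-2(a_r+a_4)$ for $r=1,2,3$. If $|h|>8|s|^\gamma$, then $h\,\ell_1\ell_2\ell_3>0$.*

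*Proof.* Subtracting $s/4$ from each $a_i$ preserves the $\ell_r$ and changes $h$ by at most $8|s|^\gamma$. So we may assume $s=0$ and $h\ne0$. No $\ell_r$ vanishes, since otherwise the $a_i$ would form two opposite pairs and $h$ would be zero.

When $s=0$, we have $\ell_1\ell_2\ell_3=-\frac83\sum_ia_i^3$. Both this product and $h$ are symmetric and odd in $a$. We may therefore assume $a_1\ge a_2\ge a_3\ge a_4$ and $a_2+a_3>0$. Then all $\ell_r$ are positive, and
$$h=\int_{-a_3}^{a_2}\sigma'(t)\,dt-\int_{a_1}^{-a_4}\sigma'(t)\,dt.$$
Both intervals have length $a_2+a_3$. The first lies in $[-a_1,a_1]$ and the second in $[a_1,\infty)$. Since $\sigma'(t)$ strictly decreases in $|t|$, we get $h>0$. ∎

We now prove the theorems in order.

***Proof of Theorem 1.*** Put $m_k=\nabla f(\bar x_k)$ and $W_k=1+f(\bar x_k)-f^*$. Smoothness gives $\|m_k\|^2\le2L_f(W_k-1)$, so $G_k^2\le CW_k$. By Lemma 1,
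$$W_{k+1}-W_k\le\langle m_k,\bar x_{k+1}-\bar x_k\rangle+C\eta^2W_k,\qquad|W_{k+1}-W_k|\le C\eta W_k.$$
Apply Lemma 3 in each coordinate, with $H=G_k+\sigma_2$ and $\nu=C(\eta+\delta_k)G_k$. By (4),
$$\mathbb E_k\langle m_k,\bar x_{k+1}-\bar x_k\rangle\le-c\eta G_k^{\gamma-1}\|m_k\|^2+C\eta(\eta+\delta_k)W_k.$$
Since $W_kG_k^{\gamma-1}\ge c$, expanding $W_{k+1}^2$ yields
$$\mathbb E_kW_{k+1}^2\le\big(1+C\eta(\eta+\delta_k)\big)W_k^2-c\eta\|m_k\|^2.\tag{6}$$
Now $\sum_{k<T}\eta(\eta+\delta_k)\le C$, so $\mathbb EW_k^2\le C$ for all $k\le T$. Summing (6) gives $\eta\sum_{k<T}\mathbb E\|m_k\|^2\le C$. The claim follows from the choice of $\eta$ and the equivalence of norms. ∎

***Proof of Theorem 2.*** We use the last coordinate as a clock. As it advances, one agent cycles through a list of velocities for the other coordinates. A second agent sets the speed of the clock, and so decides how long each velocity is used. The difficulty is that the clock must stop wherever it reverses direction.

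For $p=1$, Lemma 4(i) approximates $X$ itself, and we may go directly to the Gronwall argument at the end of Step 3. Let $p\ge2$, and write $x=(y,z)\in\mathbb R^{p-1}\times\mathbb R$ and $X=(X',X'')$. Let $\Omega'$ be a cube containing all points within distance $\tau\sup\|X\|+2$ of $\Omega$. Fix a small $\nu\in(0,1)$.

*Step 1: where the clock stops.* By Sard's theorem, $X''$ has a regular value $c_0\in(0,\nu)$. The set $\Sigma=\{X''=c_0\}$ is a compact hypersurface, possibly empty. Apply holonomic approximation to $g=(\sigma^{-1}(X'),0)$ with sufficiently small tolerance. We obtain $h$, $A_0\in C^\infty$, and an open neighborhood $N$ of $Z=h(\Sigma)$ such that
$$\|\sigma(\nabla_yA_0)-X'\|<\nu\quad\text{on }N,\tag{7}$$
and such that $a=X''\circ h^{-1}-c_0$ satisfies $|a-X''|<2\nu$. The zero set of $a$ is exactly $Z$.

*Step 2: the velocities and their durations.* Choose $\chi\in C^\infty$ that vanishes on an open neighborhood $N_0\subset N$ of $Z$ and equals one outside a compact subset of $N$. Let $b:\mathbb R/\mathbb Z\to\mathbb R^{p-1}$ be a $C^\infty$ loop through $0$ and through all points of $\{-M,M\}^{p-1}$. Let $\tilde\sigma$ be a mollification of $\sigma$ with $\sup\|\tilde\sigma-\sigma\|<\nu$ on $\mathbb R^{p-1}$. Define
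$$A(x,\vartheta)=A_0(x)+\chi(x)\langle b(\vartheta),y\rangle,\qquad Y'(x,\vartheta)=\tilde\sigma(\nabla_yA(x,\vartheta)).$$

On $\Omega'\setminus N$ we have $\nabla_yA=\nabla_yA_0+b$. Take $M$ so large that, at every such $x$, the vectors $\sigma(\nabla_yA(x,\vartheta))-X'(x)$ visit all open orthants as $\vartheta$ varies. Their convex hull then contains $0$. On $N$, we can use a phase with $b(\vartheta)=0$ together with (7).

Thus for each $x\in\Omega'$, some probability measure on the circle averages $Y'(x,\cdot)$ to a point at distance less than $2\nu$ from $X'(x)$. Because the inequality is strict, the measure can be given a positive $C^\infty$ density, and that density also works near $x$. On $N_0$, $Y'$ does not depend on $\vartheta$, and the constant density works.

Cover $\Omega'$ by $N_0$ and finitely many such neighborhoods whose closures miss $Z$. A partition of unity gives a positive $C^\infty$ function $w(x,\vartheta)$, equal to one near $Z$, such that on $\Omega'$
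$$\int_0^1w\,d\vartheta=1,\qquad\Big\|\int_0^1Y'w\,d\vartheta-X'\Big\|<2\nu.$$

*Step 3: averaging.* Put
$$Y=\Big(Y',\frac aw\Big),\qquad\bar Y=\int_0^1Yw\,d\vartheta,\qquad\Phi(x,\vartheta)=\int_0^\vartheta\frac{(Y-\bar Y)\,w}{a}\,d\vartheta'.$$
Then $\|\bar Y-X\|<4\nu$ on $\Omega'$. Near $Z$ we have $Y=\bar Y$, and we set $\Phi=0$ there. So $\Phi$ is $C^\infty$ and periodic in $\vartheta$. Let $\Lambda\ge1$ bound $Y$, $\Phi$ and the first derivatives of $\Phi$ for $x\in\Omega'$, and put $\lambda=\nu/(\Lambda(\Lambda+2))$.

Substituting $\vartheta=z/\lambda$ does not affect $y$-derivatives. Apply Lemma 4(i) to $A(x,z/\lambda)$ and $a(x)/w(x,z/\lambda)$. It gives a splitting such that, on $\Omega'$,
$$-V(x)=Y(x,z/\lambda)+r(x),\qquad\|r\|\le2\nu,\qquad|r_p|\le\nu/\Lambda.$$
Along any solution of (2) in $\Omega'$, we have $\dot z=a/w+r_p$. Therefore
$$\frac d{dt}\big[x-\lambda\Phi(x,z/\lambda)\big]=\bar Y+r-r_p\,\partial_\vartheta\Phi-\lambda(D_x\Phi)\dot x.$$
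The right side is within $8\nu$ of $X(x)$, so
$$\Big\|x(t)-x(0)-\int_0^tX(x(s))\,ds\Big\|\le8\nu(1+t).$$
By Gronwall's inequality, $\|x(t)-\varphi_t(x(0))\|\le8\nu(1+\tau)e^{\tau\operatorname{Lip}(X)}$ for $t\le\tau$, until the solution leaves $\Omega'$. Choose $\nu$ to make this less than $\min\{\varepsilon,1\}$. Then a solution from $\Omega$ cannot leave $\Omega'$ before time $\tau$, which proves the first assertion.

The second assertion follows from Lemma 2 with $s=0$ and a sufficiently small tolerance, and from continuity of $\varphi_t$ in the initial point. ∎

***Proof of Theorem 3.*** Write $S=nf$ and $H=nV$. Density of the fields $V$, $-V$ and $H$ are equivalent statements.

*Sufficiency.* It is enough to approximate a $C^\infty$ field $X$.

Let $p\le2$ and $n\ge3$. Lemma 4(i) applies, since for scalar $y$ the function $\sigma(\partial_yA)$ can approximate any continuous function.

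Let $p=3$ and $n=4$. Choose $P_j\in C^\infty$ with $\partial_jP_j=\gamma^{-1}K^{1-\gamma}X_j$ by scaling a fixed antiderivative of $X_j$. Put
$$\tilde f_4=\tfrac12(P_1+P_2+P_3-S),\qquad\tilde f_j=P_j-\tilde f_4\quad(j\le3).$$
These functions sum to $S$ and have gradients $\mathcal O(K^{1-\gamma})$ on $\Omega$. For each $j$, add $Kx_j$ to agent $j$, add $-Kx_j$ to agent 4, and add $K'x_j$ and $-K'x_j$ to the other two agents. By the mean value theorem, agents $j$ and 4 contribute
$$\gamma\big(K+\mathcal O(K^{1-\gamma})\big)^{\gamma-1}\partial_jP_j=X_j+o(1)$$
to $H_j$. Choose $K$ large, then choose $K'$ so large that the other pair cancels by (3). Finish with (5).

Let $n\ge5$ and let $p$ be arbitrary. Define
$$\mathcal R_j(x)=\Big\{a\in\mathbb R^3:\ \Big|\sum_{i=1}^3\sigma(a_i)-X_j(x)\Big|<\nu\Big\}.$$
This relation is open and has the section $(\sigma^{-1}(X_j),0,0)$. Each fiber is homeomorphic to a slab, so it is path-connected.

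Suppose a fiber lies in a half-space $\langle\xi,a\rangle\le C$. It contains $\sigma^{-1}(X_je_1+tb)$ for all real $t$ and all $b\perp\mathbf 1$. Letting $t\to\pm\infty$ gives $\langle\xi,\sigma^{-1}(b)\rangle=0$. The choices $b=(1,-1,0)$ and $b=(0,1,-1)$ give $\xi_1=\xi_2=\xi_3$. The choice $b=(1,1,-2)$ then gives $\xi_1(2-2^{1/\gamma})=0$, so $\xi=0$. Hence each fiber has convex hull $\mathbb R^3$. Convex integration and Lemma 4(ii) complete this case.

*Necessity.* For $n\le2$, $V_j$ has the same sign as $\partial_jf$, so density fails. It remains to treat $n\in\{3,4\}$ with $p\ge4$, and $n=p=3$. We construct a field $X$ that no $H$ approximates.

Consider an axis-parallel box spanned by a set $J$ of coordinate directions. Let $\square g$ be the mixed difference of $g$, that is, its alternating sum over the vertices. For each $j\in J$, $\square g$ is a signed sum of the integrals of $\partial_jg$ over the edges parallel to $e_j$. To give the box the *type* $t\in\{\pm1\}^J$, label each such edge by $t_j$ times its sign in that sum.

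Place the following pairwise disjoint boxes in the interior of $\Omega$.

- For each pair of coordinates, place one rectangle of each of the four types.
- If $n=p=3$, also place eight three-dimensional boxes, one of each type, on which $\square S$ is always nonnegative or always nonpositive. Any fifteen disjoint boxes include eight with this property.

For each $j$, join the positively labeled edges parallel to $e_j$ by polygonal arcs into a compact connected set $U_j^+\subset\Omega$. Form $U_j^-$ from the negatively labeled ones. Since $p\ge3$, arcs in general position make $U_j^+$ and $U_j^-$ disjoint. Choose a continuous $X$ with $X_j=\pm M$ on $U_j^\pm$, where $M>1+8\max_\Omega\|\nabla S\|^\gamma$.

Suppose a splitting has $\|H-X\|<1$ on $\Omega$. Set $f_4=0$ if $n=3$, and define
$$g_r=S-2(f_r+f_4),\qquad r=1,2,3.$$
By Lemma 5, the product $\partial_jg_1\,\partial_jg_2\,\partial_jg_3$ is positive on $U_j^+$ and negative on $U_j^-$. By connectedness, each factor has constant sign on each of these sets. So for every $j$ there are an index $r(j)$ and $s_j\in\{\pm1\}$ such that $\partial_jg_{r(j)}$ has sign $\pm s_j$ on $U_j^\pm$. On any of our boxes with $j\in J$, it follows that
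$$\operatorname{sgn}\square g_{r(j)}=s_jt_j.\tag{8}$$

If $r(j)=r(l)$ for some $j\ne l$, a rectangle with $s_jt_j\ne s_lt_l$ contradicts (8). Thus $r$ is injective, which is impossible for $p\ge4$.

If $n=p=3$, then $r$ is a bijection and $g_1+g_2+g_3=S$. By (8), $\square S>0$ on the box of type $(s_1,s_2,s_3)$, and $\square S<0$ on the box of the opposite type. This contradicts the choice of the eight boxes. ∎

***Proof of Theorem 4.*** *Step 1: the costs.* Let $\pi(t)=\max\{-1,\min\{t,1\}\}$, applied coordinatewise to vectors, and let $\psi(t)=\int_0^t\pi$. For $u\in Q$, define $a_j(u)\in[-1,1]$ by
$$\sigma(a_j)+\sigma(K+3u_j-a_j)-\sigma(K-u_j)=-3\theta X_j(u).\tag{9}$$
The second and third terms together have size and Lipschitz constant $\mathcal O(K^{\gamma-1})$, and $\sigma^{-1}$ is Lipschitz on $[-1,1]$. For small $\theta$ and large $K$, solving (9) for its first term therefore defines a contraction of $[-1,1]$. Its fixed point satisfies
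$$\sup\|a\|+\operatorname{Lip}(a)=\mathcal O(\theta+K^{\gamma-1}).$$
Extend $a$ to $\mathbb R^d$ by $a(u)=a(\pi(u))$.

Whitney extension from the diagonal gives a smooth $P$ with $\nabla P(u,u)=(a(u),-a(u))$. Replacing $P$ by $\frac12(P(y,z)-P(z,y))$ preserves this identity and makes $P$ antisymmetric. For small $\theta$ and large $K$, both $\sup\|\nabla P\|$ and $\operatorname{Lip}(\nabla P)$ are at most $1/(10\sqrt d)$. Define
$$\begin{aligned}f_1(y,z)&=\tfrac12\|x\|^2+\sum_j\psi(y_j-2z_j)+P(y,z)+K\langle\mathbf 1,z\rangle,\\ f_2(y,z)&=f_1(z,y),\\ f_3(y,z)&=\tfrac12\|x\|^2-K\langle\mathbf 1,y+z\rangle.\end{aligned}$$
Without $P$, each cost is $1$-strongly convex and $6$-smooth, which gives the stated constants. Differences of their gradients are bounded. The terms containing $P$ and $K$ cancel in the average, which proves (i).

*Step 2: attraction to the diagonal.* By symmetry, (2) reads $3\dot y=-H(y,z)$ and $3\dot z=-H(z,y)$, where
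$$\begin{aligned}H_j&=\sigma(A_j)+\sigma(K+B_j)-\sigma(K-y_j),\\ A_j&=y_j+\pi(y_j-2z_j)+\partial_{y_j}P,\\ B_j&=y_j-2\pi(z_j-2y_j)-\partial_{y_j}P.\end{aligned}$$
If $y_j\ge3$, then $A_j\ge1$ and $B_j+y_j>0$, so $\dot y_j\le-\frac13$. The cases $y_j\le-3$ and $|z_j|\ge3$ are analogous. Thus every solution enters $[-3,3]^{2d}$ and stays there.

In this box, put $D=\|y-z\|_\infty$ and consider an index with $y_j-z_j=D$. Monotonicity of $\pi$ and the bound on $\operatorname{Lip}(\nabla P)$ give $A_j(y,z)-A_j(z,y)\ge D/2$. Since $|A_j|\le5$, for large $K$ we obtain
$$H_j(y,z)-H_j(z,y)\ge\frac\gamma{10}D-CK^{\gamma-1}D\ge\frac\gamma{20}D.$$
Indices with $y_j-z_j=-D$ are symmetric. Hence $\dot D\le-\gamma D/60$ almost everywhere, so the diagonal is invariant and exponentially attracting in the box.

*Step 3: motion along the diagonal.* We have
$$H_j(u,u)=\sigma\big(u_j-\pi(u_j)+a_j\big)+\sigma\big(K+u_j+2\pi(u_j)-a_j\big)-\sigma(K-u_j).$$
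By (9), this equals $-3\theta X_j(u)$ on $Q$. If $u_j\ge1$, monotonicity shows that it is at least $-3\theta X_j(\pi(u))\ge c>0$. If $u_j\le-1$, it is at most $-c$.

The map $H$ is uniformly continuous on the box. So once $D$ is small, every coordinate of absolute value at least one moves inward at speed at least $c/6$. The solution then enters $Q\times Q$, stays there, and satisfies $\dot y=\theta X(y)+o(1)$. On the diagonal the error term vanishes, and $X$ is Lipschitz. This proves (ii). All these estimates are uniform over bounded sets of initial points.

*Step 4: the algorithm.* Assume $\varepsilon\le1$ and put $R=\max\{3,\|x_0\|_\infty\}+2$. By Step 3 and Gronwall's inequality, there is $\tau_0$ such that every solution with $\|x(0)\|_\infty\le R+1$ is within $\varepsilon/2$ of a diagonal orbit on $[\tau_0,\tau_0+\tau]$.

Work on the event of Lemma 2 with radius $R$, length $\tau_0+\tau$ and tolerance $\varepsilon/2$. Taking $s=0$ and using Step 2 gives $\|\bar x^T\|_\infty\le R$ on $[0,\tau_0+\tau]$. Whenever $s\le t_T-\tau_0-\tau$ and $\|\bar x^T(s)\|_\infty\le R$, the run is within $\varepsilon$ of a diagonal orbit on $[s+\tau_0,s+\tau_0+\tau]$. In particular, it obeys the bound $R$ on that interval. By induction the bound holds on all of $[0,t_T]$, and (iii) follows. ∎

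**Remark 1.** In Theorems 2 and 3, $L_f$ and $\sigma_2$ depend on the target and the accuracy. Theorem 4 has absolute curvature bounds, at the price of doubling the dimension and slowing time. Its heterogeneity can also be made arbitrarily small. Replacing $f_i$ by $s^2f_i(\cdot/s)$ preserves the curvature bounds, and multiplies both $\sigma_2$ and the size of the orbits by $s$.

**Remark 2.** Theorem 1 needs exact evaluations. Let every agent draw $\xi$ uniformly from $\{1,2,3\}$ and evaluate the cost $f_\xi$ from a three-agent splitting in Theorem 2 or 4. The assumptions of [1] then hold with $\sigma_2=0$ and bounded variance. The mean field is the same $V$, and the proofs of Lemmas 1 and 2 apply with the sampled cost in place of $f_i$. With sampling noise, those two theorems therefore hold for any number of agents.

## IV. Examples

### A. Failure of the stated convergence rate

Take $d=1$ and $X(u)=\frac12-u$ in Theorem 4. All diagonal orbits converge uniformly to $(\frac12,\frac12)$. By (iii), with probability tending to one, the run spends a fraction $1-o(1)$ of its iterations in any given neighborhood of this point. By (i), $\|\nabla f(x)\|_{1+\gamma}\ge\|\nabla f(x)\|\ge\|x\|$. Therefore
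$$\liminf_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|_{1+\gamma}^2\ge\frac12.$$
This contradicts [1, Theorem 1] for every $\gamma\in[\frac12,1)$. The proof of Lemma 4 in [1] replaces the mean of $\sigma(g^e)$ by the mean of $g^e$ at its step (b), which is not valid for $\gamma<1$.

### B. Gradient ascent

Let $f\in C^\infty$ be smooth and attain its minimum, and let $X=+\nabla f$ on a large ball. Theorem 2 divides $f$ among three agents so that the algorithm follows gradient *ascent* on $f$, to any accuracy and for any prescribed time.

### C. Cycles and chaos

A $C^\infty$ vector field on a bounded region can be rescaled into the interior of $Q$ and modified near $\partial Q$ to point inward. Theorem 4 thus gives three strongly convex costs on $\mathbb R^4$ for which (2) has an attracting limit cycle. It also gives three on $\mathbb R^6$ for which (2) contains an exact copy of the Lorenz attractor.

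## V. Conclusions

With two agents and exact function values, ZODIAC-PB reaches stationarity at the rate $\mathcal O(1/\sqrt T)$. With three agents, the global cost places no restriction on the flows it can approximate, and strong convexity does not exclude chaos. Five agents suffice to approximate every vector field in every dimension, and five are necessary from dimension four on. We have not determined the best dependence on $p$ in Theorem 1, or how fast $L_f$ and $\sigma_2$ must grow with the accuracy in Theorem 2.

## Appendix

### Proof of Lemma 1

Consider the disagreement state $(x_{i,k}-\bar x_k,\,v_{i,k})_{i\le n}$, both parts of which sum to zero over $i$. On an eigenspace of $L$ with eigenvalue $\mu>0$, the linear part of its update is
$$\begin{pmatrix}1-\kappa_1\kappa_2\mu&-\kappa_2\\ \kappa_2\mu&1\end{pmatrix}.$$
Put $a=\kappa_1\kappa_2\mu$ and $b=\kappa_2^2\mu$, so that $0<b<a<1$. The determinant is $1-a+b\in(0,1)$. The characteristic polynomial takes the positive values $b$ at $1$ and $4-2a+b$ at $-1$. Both eigenvalues therefore lie in the open unit disk.

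Choose a norm, independent of $T$, in which the linear part contracts by a factor $r<1$. Let $E_k$ be the norm of the disagreement state. Assumptions 3 and 5, with $\|\sigma(g)\|\le\sqrt p+\|g\|$, give $\|\sigma(g^e_{i,k})\|\le C(G_k+E_k)$. Hence, for some constant $C_0$,
$$E_{k+1}\le rE_k+C_0\eta(G_k+E_k),\qquad G_{k+1}\ge G_k-C_0\eta(G_k+E_k).$$
Let $M=4C_0/(1-r)$, and take $T$ so large that $M\eta\le1$. If $E_k\le M\eta G_k$, then
$$E_{k+1}\le\tfrac{1+r}2M\eta G_k,\qquad G_{k+1}\ge\tfrac{1+r}2G_k.$$
Since $E_0=0$, induction gives $E_k\le M\eta G_k$ for all $k$. The first claim now follows from (4). The second follows from smoothness, because each difference quotient is within $L_f\delta_k/2$ of the corresponding partial derivative at $x_{i,k}$. ∎

### Proof of Lemma 2

We use the ODE method of stochastic approximation [15]. By Lemma 1, $\|\bar x_{k+1}-\bar x_k\|\le C\eta(1+\|\bar x_k\|)$. Thus every window in the statement, together with its adjacent grid points, lies in a fixed ball $B$, and the path is uniformly Lipschitz on it.

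For $\bar x_k\in B$, equation (4), Lemma 1 and the Hölder continuity of $\sigma$ give
$$\bar x_{k+1}-\bar x_k=-\eta\omega V(\bar x_k)+M_k+b_k,$$
where
$$\mathbb E_kM_k=0,\qquad\|M_k\|\le C\eta,\qquad\|b_k\|\le C\eta(\eta+\delta_k)^\gamma.$$
Set $M_k=b_k=0$ when $\bar x_k\notin B$.

A window contains $\mathcal O(1/\eta)$ steps. Since $\delta_k\le\kappa_\delta(k+1)^{-1/4}$, the sum of $\|b_k\|$ over any window is $\mathcal O(\eta^{\gamma/4})$. By Azuma's inequality and a union bound, all sums of consecutive $M_k$ within windows have norm at most $\eta^{1/4}$, except with probability at most $CT^2\exp(-c\eta^{-1/2})$. This probability tends to zero.

Outside that event, uniformly over the windows and over $t\le\tau$,
$$\bar x^T(s+t)=\bar x^T(s)-\int_0^tV(\bar x^T(s+t'))\,dt'+o(1).$$
Suppose that, along a sequence $T\to\infty$, such windows were at distance more than $\varepsilon$ from every solution of (2). By the Arzelà–Ascoli theorem, a subsequence would converge uniformly. Since $V$ is continuous, its limit would solve (2), which is a contradiction. ∎
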